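# Cryptographic Lower Bounds for Sparse Regression and Covariance Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive search fits a $k$-sparse linear model on $p$ variables from $O(k\log p)$ samples, however the variables are correlated. We show that no polynomial time method matches this, assuming subexponential hardness of the learning with errors problem. Even $k\exp((\log p)^{\theta})$ samples are not enough, where $\theta>0$ depends on the assumed hardness and approaches 1 as that hardness becomes exponential. The bound holds for Gaussian data with known covariance, and the method may return a dense predictor. As far as we know, it is the first lower bound for such unrestricted estimators from a standard cryptographic assumption.

The same bound applies to fixed design regression, and to deciding whether a single strong edge is present in a sparse Gaussian graphical model. If we assume instead that sparse parities are hard to learn from few examples, the gap becomes polynomial in $k$. All of these results come from one reduction, which writes a long pseudorandom sign vector exactly as a sparse combination of publicly known columns.

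## 1 Introduction and Overview

Sparsity is what makes estimation possible when variables outnumber samples. It is also expensive to exploit, since the natural estimator tries every support. Much of the work on sparse models therefore looks for cheaper substitutes.

The treatment of Gaussian graphical models in Defazio (2014) is a good example. It reviews $L_1$ regularised maximum likelihood and neighbourhood selection (Meinshausen and Bühlmann, 2006), and it speeds up conditional covariance thresholding. The guarantees for each of these methods need conditions beyond sparsity, such as walk summability or a bound on the conditioning. We ask whether something must be given up in return for a polynomial running time.

### 1.1 Conditioning and the Cost of Efficiency

The basic subproblem is to regress one variable on the others. Suppose the covariates are Gaussian with covariance $\Sigma$, and write
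$$\kappa=\max_j\Sigma_{jj}\,/\,\lambda_{\min}(\Sigma).$$
The lasso predicts well from $O(\kappa k\log p)$ samples (Raskutti et al., 2010). Exhaustive search needs only $O(k\log p)$ samples, but takes time about $p^k$.

Large values of $\kappa$ occur even in simple graphical models such as long paths. The factor $\kappa$ has been removed or greatly reduced for walk summable models (Kelner et al., 2020), for some latent variable models (Kelner et al., 2024), and for random supports (Chandrasekaran et al., 2025). No efficient method is known that removes it in general.

### 1.2 Proper & Improper Estimators

An estimator is *proper* if its output must be sparse. Hardness for proper estimators is well understood, because the support can encode the solution of a combinatorial problem. A method that only has to predict well may return a dense vector, from which no such solution can be read.

These *improper* estimators have resisted the usual reductions. The existing lower bounds either concern particular families of algorithms, or rest on the conjecture that low-degree polynomials are optimal for a closely related Gaussian testing problem. Chandrasekaran et al. (2025) survey this situation.

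We give a reduction that never looks at the support. It uses a sample-efficient method as a compressor, which recovers a pseudorandom string from too few measurements to recover a random one. Section 2 defines the tasks and assumptions. Section 3 gives the reduction and states the results, and Sections 4 and 5 contain the proofs.

## 2 Sparse Regression and Covariance Selection

### 2.1 Problem Setup

We consider three tasks. A method may be randomised, and must succeed with probability at least $2/3$ on every instance. We measure its statistical cost by an *overhead* $g\ge1$, which is a function of the sparsity and of $p$.

**Gaussian design.** The method receives $\Sigma$, $k$ and $n$ independent samples
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle x,w\rangle+\xi,\qquad \xi\sim\mathcal N(0,1).$$
Here $w\in\mathbb R^p$ has at most $k$ non-zero entries, and $w^T\Sigma w\le2$. The method must return any $\hat w\in\mathbb R^p$ with $(\hat w-w)^T\Sigma(\hat w-w)\le 1/2$. It has overhead $g$ if $n=\lceil kg\rceil$ suffices.

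**Fixed design.** The method receives $k$, a matrix $X\in[-1,1]^{n\times p}$ and $y=Xw+\xi$, where $w$ is $k$-sparse and $\xi\sim\mathcal N(0,I_n)$. It has overhead $g$ if it returns any $\hat w\in\mathbb R^p$ with
$$\tfrac1n\|X(\hat w-w)\|^2\le kg/n .$$

**Edge testing.** The method receives $d$ and $n$ samples from $\mathcal N(0,\Theta^{-1})$, where each row of $\Theta$ has at most $d$ non-zero off-diagonal entries. It also receives a pair $(i,j)$ whose partial correlation $-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ is either $0$ or $1/\sqrt2$, and it must decide which. It has overhead $g$ if $n=\lceil dg\rceil$ suffices. No lower bound is placed on the strength of the other edges.

Exhaustive search has overhead $O(\log p)$ on the first two tasks (Raskutti et al., 2011; see also Kelner et al., 2024).

The same is true of the third. Regress variable $i$ on the rest, to prediction error $0.01/\Theta_{ii}$. Every vector $v$ satisfies $v^T\Theta^{-1}v\ge v_j^2/\Theta_{jj}$, so the coefficient of $j$ is then accurate to $0.1\sqrt{\Theta_{jj}/\Theta_{ii}}$. Now repeat with $i$ and $j$ exchanged. The product of the two coefficients is at most $0.01$ when the edge is absent and at least $0.36$ when it is present.

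Real inputs are rounded to polynomially many bits. Gaussians can be sampled at this precision with negligible error, so we write the proofs in exact arithmetic. Logarithms are natural unless a base is shown.

### 2.2 Hardness Assumptions

Our main assumption concerns the learning with errors (LWE) problem of Regev (2009).

**Assumption 1 (LWE with exponent $\alpha$).** Let $q$ be the least power of two with $q\ge m^2$, and let $s\in\mathbb Z_q^m$ be uniform. A sample is $(a,c)$, where $a\in\mathbb Z_q^m$ is uniform and
$$c=\langle a,s\rangle+e \bmod q .$$
The error $e$ is $\mathcal N(0,m^2)$ rounded to an integer. No algorithm using $2^{O(m^\alpha)}$ time and samples distinguishes such samples from uniform ones with constant advantage.

Subexponential hardness of LWE is a standard assumption in cryptography, and no attack is known for any $\alpha<1$. It is supported by quantum reductions from worst-case lattice problems (Regev, 2009; Peikert et al., 2017). We need it only for some $\alpha>1/2$.

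Our second assumption concerns attribute-efficient learning of parities.

**Assumption 2 (Sparse parity).** There is a constant $\rho>0$ with the following property. Let $P=2^{m^2}$ and let $u\in[P]^m$ be uniform. An example is a uniform $a\in\{0,1\}^P$ with the label $(-1)^{a_{u_1}+\dots+a_{u_m}}$. Given $2^m$ examples, no algorithm running in time $P^{\rho m}$ distinguishes these labels from independent random signs with constant advantage.

There are only $P^{o(1)}$ examples, far too few for Gaussian elimination. The best known algorithms in this range take time about $P^{m/2}$ (see Klivans and Servedio, 2006).

## 3 A New Reduction

### 3.1 Additional notation

Both assumptions fit one template. Let $q=2^\ell$. Define $\phi:\mathbb Z_q\to\{\pm1\}$ by $\phi(t)=1$ for $0\le t<q/2$, and $\phi(t)=-1$ otherwise.

**Definition.** An *additive instance* consists of tables $T_{ij}:[P]\to\mathbb Z_q$ for $i\in[N]$ and $j\in[m]$, together with labels $b\in\{\pm1\}^N$. It is *consistent* if some $u\in[P]^m$ satisfies
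$$b_i=\phi\Big(\sum_{j=1}^m T_{ij}(u_j)\Big)\quad\text{for every } i .$$
It has *random labels* if $b$ is uniform and independent of the tables.

The reduction has one free integer parameter $D\ge2$, which must satisfy $\ell D\le m/2$. We set
$$E=\ell D,\qquad H=\Big\lceil\frac{2em}{D}\Big\rceil^{E},\qquad G=\Big\lfloor\frac{e^{D^2/(2m)}}{20\ell}\Big\rfloor,$$
$$N=GH,\qquad k=2H,\qquad p=H^2P^{E}.$$
We always assume that $G\ge100$. Since $D\le m/2$, we have $H\ge11^E\ge121$ and $G\le e^{D/4}\le H/2$. In particular $N\le H^2\le p$.

The quantity to watch is $G$, which is twice the ratio of the number of labels to the sparsity.

Finally, let $Y_*=\lceil (m-D)/2\rceil$ and $W=\{Y_*,\dots,Y_*+D\}$. This window contains every integer within $D/2$ of $m/2$.

### 3.2 Method

After random masking, each label is a function of $\ell$ counts, each of which counts $m$ fair bits. These counts almost always lie in $W$, and on $W^\ell$ any function is a polynomial of degree at most $E$. Such a polynomial is a sum of terms that each involve at most $E$ coordinates of the secret $u$. We can afford a column for every possible value of each term. The few rows whose counts leave the window are repaired with columns of the identity matrix.

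> **Algorithm 1: Dictionary construction**
>
> The input is the set of tables $T_{ij}$. The labels are not used.
>
> 1. Draw independent uniform masks $r_{ij}\in\mathbb Z_q$. Let $v_{ij}(u)\in\{0,1\}^\ell$ be the binary digits of $T_{ij}(u)+r_{ij} \bmod q$.
> 2. For $Y\in\mathbb Z^\ell$, put $\psi_i(Y)=\phi\big(\sum_{l=0}^{\ell-1}2^lY_l-\sum_j r_{ij}\big)$. Let $Q_i$ be the real polynomial, of degree at most $D$ in each variable, that agrees with $\psi_i$ on $W^\ell$.
> 3. For each $S\subseteq[m]$ with $|S|\le E$, and each $u_S\in[P]^S$, form the column
> $$A_{i,(S,u_S)}=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,Q_i\Big(\sum_{j\in R}v_{ij}(u_j)\Big),\qquad i\in[N].$$
> 4. Append the columns of $I_N$, then append zero columns until there are $p$ in total. Return $A$.

The reduction itself needs no assumption. To state it, put $L=\lceil3\log_2N\rceil$ and $N'=\lfloor N/L\rfloor$.

**Theorem 1.** *Suppose we have any one of the following:*

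- *(a) a Gaussian design method for sparsity $k$ and dimension $p$ that uses at most $N/12$ samples;*
- *(b) a fixed design method for sparsity $k$, dimension $p$ and $n=N$ that has error at most $1/10$;*
- *(c) an edge test for degree $k+7$ and dimension $3Np$ that uses at most $N'/100$ samples.*

*Then there is a test that accepts every consistent instance with probability at least $0.59$, and accepts random labels with probability at most $0.53$. It calls the method once and takes $p^{O(1)}$ further time.*

The proof is in Section 4. Choosing $D$ appropriately gives our two lower bounds, which are proved in Section 5.

**Theorem 2.** *Suppose Assumption 1 holds for some $\alpha\in(1/2,1)$, and let $0<\theta<2-1/\alpha$. Then none of the three tasks has a polynomial time method with overhead $\exp((\log p)^\theta)$.*

In particular, no efficient estimator comes within any polylogarithmic factor of the minimax rate.

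**Theorem 3.** *Suppose Assumption 2 holds. For every $C\ge2$ there is a $c=\Omega\big(1/(C\log C)\big)$ with the following property. For any constant $B$, none of the three tasks has a method with running time $O((p+n)^C)$ and overhead $k^c(\log p)^B$. For edge testing, $k$ is replaced by $d$.*

**Remark.** The covariances built for Theorem 1(a) have $\kappa\le2k^{12}$. So under Assumption 2, no polynomial time method improves the lasso's overhead of $O(\kappa\log p)$ to $\kappa^{o(1)}(\log p)^B$. Some polynomial dependence on the conditioning is necessary.

### 3.3 Relation to Existing Results

| Result | Estimators covered | Assumption |
|---|---|---|
| Zhang et al. (2014) | proper | $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ |
| Gupte et al. (2024) | proper | lattice problems |
| Zhang et al. (2017) | separably regularised least squares | none |
| Kelner et al. (2021) | preconditioned lasso | none |
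| Kelner et al. (2024), Buhai et al. (2024) | all efficient | low-degree conjecture for negatively spiked sparse PCA |
| Theorems 2 and 3 | all efficient | LWE, or sparse parity |

The closest results are those of Kelner et al. (2024) and Buhai et al. (2024). They rule out $k^{2-\epsilon}$ samples, and the former also treats graphical models. Their gap is larger than ours, but they assume the hardness of a Gaussian testing problem that is itself close to sparse regression. We start from problems that were studied independently of it.

Several of our ingredients are known:

- Interpolating parity on a central window is used by Daniely (2016) for agnostic learning of halfspaces. Alman and Williams (2017) use it to write the Hadamard matrix as a low rank matrix plus a sparse one.
- Absorbing outliers with identity columns is standard in robust regression (Wright and Ma, 2010).
- Deriving hardness of learning from decryption goes back to Kearns and Valiant (1994), and Klivans and Sherstov (2009) did so with lattice schemes.
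- Running a learner against random labels follows Daniely et al. (2014).

The new observation is that the polynomial and its repairs together form an *exact* representation whose sparsity is far below the entropy of random labels. This turns optimal sample complexity, with no condition on the form of the output, into a distinguisher. The transfer to bounded degree graphical models in Section 4.4 is also new to our knowledge.

## 4 Theory

We begin with the properties of the dictionary, then prove the three parts of Theorem 1 in turn. The standard facts we use are collected in the Appendix.

### 4.1 The sparse representation

**Lemma 4.** *Each $Q_i$ has total degree at most $E$, and $|Q_i|\le H$ on $\{0,\dots,m\}^\ell$.*

*Proof.* Newton's interpolation formula gives
$$Q_i(Y)=\sum_{\nu\in\{0,\dots,D\}^\ell}(\Delta^\nu\psi_i)(Y_*,\dots,Y_*)\prod_{l}\binom{Y_l-Y_*}{\nu_l},$$
where $\Delta^\nu$ is the mixed forward difference. The degree bound is immediate. Since $|\psi_i|=1$, we have $|\Delta^\nu\psi_i|\le2^{\sum_l\nu_l}$.

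Let $x=Y_l-Y_*$ and $j\le D$. If $x\ge0$, then $0\le\binom xj\le\binom mj$. If $x<0$, then
$$\Big|\binom xj\Big|=\binom{|x|+j-1}{j}\le\binom mj,$$
because $Y_*+D-1\le m$. Therefore
$$|Q_i(Y)|\le\Big(\sum_{j\le D}2^j\binom mj\Big)^{\ell}\le\Big(\frac{2em}{D}\Big)^{\ell D}\le H.\qquad\blacksquare$$

**Lemma 5.** *Algorithm 1 runs in time $p^{O(1)}$ and returns an $N\times p$ matrix with entries at most $H^2$ in absolute value. For every $u\in[P]^m$ and every $i$,*
$$\sum_{|S|\le E}A_{i,(S,u_S)}=Q_i\Big(\sum_{j=1}^m v_{ij}(u_j)\Big).$$

*Proof.* There are at most $(em/E)^E\le H$ sets $S$. So before padding there are at most $HP^E+N\le p$ columns.

Each entry from step 3 is a signed sum of at most $2^E\le H$ values of $Q_i$ on $\{0,\dots,m\}^\ell$. Lemma 4 then gives the bound on the entries. Newton's formula has $(D+1)^\ell\le H$ terms, and $m\le H$, which gives the running time.

For the identity, extend the definition in step 3 to every $S\subseteq[m]$. By Möbius inversion, the sum over all $S$ equals the right hand side. The term for $S$ is a finite difference of $Q_i$ of order $|S|$, so it vanishes when $|S|>E$. $\blacksquare$

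**Lemma 6.** *Fix a consistent instance. With probability at least $0.9$ over the masks, there is a vector $w$ with*
$$Aw=b,\qquad\|w\|_0\le k,\qquad\|w\|_1\le2H^2 .$$

*Proof.* Fix a witness $u$ before the masks are drawn, and put $Y^i=\sum_jv_{ij}(u_j)$. By construction, $\psi_i(Y^i)=b_i$.

The values $T_{ij}(u_j)+r_{ij}$ are independent and uniform on $\mathbb Z_q$, so their binary digits are independent fair bits. Each coordinate of $Y^i$ is therefore $\mathrm{Binomial}(m,1/2)$. Call row $i$ *bad* if $Y^i\notin W^\ell$. Hoeffding's inequality and a union bound give
$$\Pr[i\text{ is bad}]\le2\ell e^{-D^2/(2m)}\le\frac1{10G}.$$
The expected number of bad rows is thus at most $H/10$. By Markov's inequality, there are at most $H$ of them with probability at least $0.9$.

Give weight 1 to the column $(S,u_S)$ for each $S$. Give weight $b_i-Q_i(Y^i)$ to the $i$th identity column, and weight 0 to all other columns. Lemma 5 gives $Aw=b$.

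The identity weights vanish outside the bad rows, and are at most $H+1$ in absolute value. Hence $\|w\|_0\le2H$ and $\|w\|_1\le H+H(H+1)\le2H^2$. $\blacksquare$

None of the tests below needs to know $w$. When the labels are random, $b$ is independent of $A$, because Algorithm 1 does not read it.

### 4.2 Gaussian design

We first show that a random sign vector cannot be recovered from few noisy measurements.

**Lemma 7.** *Let $b$ be uniform on $\{\pm1\}^N$ and put $\beta=b/\sqrt N$. Let $y=Z\beta+\xi$, where $Z\in\mathbb R^{n\times N}$ and $\xi\in\mathbb R^n$ have independent standard normal entries. Let $\hat\beta$ be any function of $y$ and of data $\omega$, where $\omega$ includes $Z$ and is independent of $(b,\xi)$. If $n\le N/12$, then*
$$\Pr\big[\|\hat\beta-\beta\|^2\le\tfrac12\big]\le2e^{-N/16}.$$

*Proof.* Consider a reference experiment in which $y$ is replaced by an independent draw from $\mathcal N(0,4I_n)$. There $\hat\beta$ is independent of $b$. Since $\|\beta\|=1$, the event in question implies
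$$\langle\hat\beta/\|\hat\beta\|,\,b\rangle\ge\sqrt{N/2}.$$
By Hoeffding's inequality, this has probability at most $e^{-N/4}$.

In the true experiment, the density of $y$ given $(b,\omega)$ is at most $(2\pi)^{-n/2}$. This is $2^ne^{\|y\|^2/8}$ times the reference density. So the part of the event on which $\|y\|^2\le N$ has probability at most $2^ne^{-N/8}$.

The true marginal distribution of $y$ is $\mathcal N(0,2I_n)$, so
$$\Pr[\|y\|^2>N]\le e^{-N/8}\,\mathbb E\,e^{\|y\|^2/8}=2^{n/2}e^{-N/8}.$$
Add the two bounds and use $n\log2\le N/16$. $\blacksquare$

**Proof of Theorem 1(a).** Put
$$\bar A=\frac{A}{H^2\sqrt N},\qquad\beta=\frac b{\sqrt N},\qquad\tau=H^{-6},\qquad\Sigma=\bar A^T\bar A+\tau^2I_p .$$
The columns of $\bar A$ have norm at most 1. So $\Sigma_{jj}\le2$ and $\lambda_{\min}(\Sigma)\ge k^{-12}$.

The test generates each sample as
$$x=\bar A^Tz+\tau\zeta,\qquad y=\langle z,\beta\rangle+\xi,$$
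where $z\in\mathbb R^N$, $\zeta\in\mathbb R^p$ and $\xi\in\mathbb R$ are independent standard normal. It runs the method, and accepts if $\|\bar A\hat w-\beta\|^2\le1/2$.

For random labels, Lemma 7 bounds the acceptance probability by $2e^{-N/16}$.

For a consistent instance, condition on the event of Lemma 6 and let $\bar w=H^2w$. Then $\bar A\bar w=\beta$ and $\|\bar w\|\le2H^4$, so
$$\bar w^T\Sigma\bar w=1+\tau^2\|\bar w\|^2\le2 .$$
Thus $(\Sigma,\bar w)$ is a valid instance.

A true response for this instance has conditional mean $\langle z,\beta\rangle+\tau\langle\zeta,\bar w\rangle$. By Lemma A.1, the simulated and true data sets are within total variation distance
$$\tfrac12\sqrt{n\tau^2\|\bar w\|^2}\le\tfrac12\sqrt{H^2\cdot H^{-12}\cdot4H^8}=\frac1H<0.01 .$$
Whenever the method succeeds,
$$\|\bar A\hat w-\beta\|^2\le(\hat w-\bar w)^T\Sigma(\hat w-\bar w)\le\tfrac12 .$$
The test therefore accepts with probability at least $0.9\,(2/3-0.01)>0.59$. $\blacksquare$

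### 4.3 Fixed design

**Proof of Theorem 1(b).** The test runs the method on $X=A/H^2$ and $y=b+\xi$. It accepts if $\|X\hat w-b\|^2\le N/10$.

For a consistent instance, the event of Lemma 6 makes this a valid input with coefficient vector $H^2w$. The test then accepts with probability at least $0.9\cdot2/3=0.6$.

For random labels, call coordinate $i$ *wrong* if $b_i(X\hat w)_i\le0$. Each wrong coordinate adds at least 1 to the squared error.

Condition on $X$, $y$ and the method's random choices. The $b_i$ are then independent, and coordinate $i$ is wrong with probability at least
$$\pi_i=\frac1{1+e^{2|y_i|}} .$$
The $\pi_i$ are themselves independent. Their mean is the error of the optimal guess $\operatorname{sgn}(y_i)$, which is $\Pr[\xi_i>1]>0.158$.

Apply Hoeffding's inequality twice with deviation $0.029$, first to the $\pi_i$ and then conditionally to the wrong coordinates. The test accepts with probability at most $2e^{-N/600}$. This is below $0.01$, since $N\ge12100$. $\blacksquare$

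### 4.4 Edge testing

Two further steps are needed here. The dense map $z\mapsto A^Tz$ must be realised by a sparse graph. The edge must also be hidden from a test of marginal correlation, which we arrange by using the labels to encrypt a Gaussian coefficient vector.

**Proof of Theorem 1(c).**

*Encrypting a Gaussian vector.* Draw $\beta\sim\mathcal N(0,I_{N'})$ and put $\epsilon=N^{-2}$. The sums $\sum_{l=0}^{L-1}2^ls_l$ with $s_l=\pm1$ are exactly the odd integers of absolute value below $2^L$. Choose signs $s_{il}$ so that
$$\tilde\beta_i=\epsilon\sum_{l=0}^{L-1}2^ls_{il}$$
is as close as possible to $\beta_i$. Since $2^L\epsilon\ge N$, we have $|\tilde\beta_i-\beta_i|\le\epsilon$ whenever $|\beta_i|\le N$. By Chebyshev's inequality, this holds for all $i$ except with probability $1/N$.

Index $N'L$ of the rows of $A$ by pairs $(i,l)$, and define $F\in\mathbb R^{N'\times p}$ by
$$F_{ij}=\epsilon\sum_{l=0}^{L-1}2^l\,s_{il}\,b_{(i,l)}\,A_{(i,l),j}.$$
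Then $|F_{ij}|\le2NH^2$, and $F$ has two properties:

- If $Aw=b$, then $Fw=\tilde\beta$.
- If the labels are random, the products $s_{il}b_{(i,l)}$ are uniform and independent of $(A,\beta)$. In that case $F$ is independent of $\beta$.

*The variables.* Let $\tau=p^{-6}$. Draw a fair bit $t$, shared by all samples. In each sample, let $z_1,\dots,z_{N'}$ and $h$ be independent standard normal variables. For $i\in[N']$ and $j\in[p]$, set
$$U_{ij}=U_{i,j-1}+\tau\zeta_{ij},\qquad V_{ij}=V_{i-1,j}+F_{ij}U_{ij}+\tau\zeta'_{ij}.$$
Here $U_{i0}=z_i$ and $V_{0j}=0$, and the $\zeta_{ij},\zeta'_{ij}$ are fresh standard normal variables. So the $U_{ij}$ are noisy copies of $z_i$, and the $V_{ij}$ are noisy partial sums. Finally set
$$y=\langle z,\beta\rangle+th+\xi,\qquad\xi\sim\mathcal N(0,1).\tag{1}$$

The sample is $(z,U,V,h,y)$, padded with independent standard normal variables to dimension $3Np$. The test asks the method about the pair $(y,h)$. It accepts if the method reports an edge exactly when $t=1$.

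*Consistent instances.* Condition on the event of Lemma 6, on $t$, and on a value of $\beta$ with $\|\beta\|_\infty\le N$. Write $x_j=V_{N'j}$. Consider the model in which (1) is replaced by
$$y=\sum_jw_jx_j+th+\xi.\tag{2}$$

The precision matrix of this model is a sum of rank one terms, one for each defining equation. So two variables are adjacent only if they appear in a common equation. Apart from (2), each variable appears in at most three equations, each with at most three variables. Equation (2) has at most $k+2$ variables. The degree is therefore at most $k+7$.

We also have $\Theta_{yy}=1$, $\Theta_{hh}=1+t$ and $\Theta_{yh}=-t$. The partial correlation of $(y,h)$ is thus $t/\sqrt2$, and the model is a valid instance.

It remains to compare (1) with (2). We have $x=F^Tz+\eta$, where $\eta$ is centred, independent of $z$, and satisfies
$$\mathbb E\,\eta_j^2\le\tau^2N(1+4N^2H^4p)\le5\tau^2p^6 .$$
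The conditional means in (1) and (2) differ by $\langle z,\tilde\beta-\beta\rangle+\langle w,\eta\rangle$. The second moment of this difference is at most
$$N\epsilon^2+\|w\|_1^2\cdot5\tau^2p^6\le N^{-3}+20p^{-4}\le2N^{-3}.$$
By Lemma A.1, the two data sets are within total variation distance $1/N$. The test accepts with probability at least $0.9\,(2/3-2/N)>0.59$.

*Random labels.* Condition on $F$ and on all sampled variables other than $y$. Their joint law does not depend on $t$, and they are independent of $\beta$. Let $Z\in\mathbb R^{n\times N'}$ and $\mathbf h\in\mathbb R^n$ hold the samples of $z$ and $h$. The vector of responses is then distributed as
$$\mathcal N(t\mathbf h,\;ZZ^T+I_n).$$
By Lemma A.2, the Kullback–Leibler divergence between the data for $t=1$ and for $t=0$ is at most
$$\tfrac12\,\mathbb E\big[\mathbf h^T(ZZ^T+I_n)^{-1}\mathbf h\big]\le\frac{n}{2(N'-n-1)}\le\frac1{196}.$$
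Pinsker's inequality bounds the total variation distance by $0.051$. So no method guesses $t$ with probability above $(1+0.051)/2<0.53$. $\blacksquare$

## 5 Verifying the Constants

We have $k+7\le4H$ and $N'\ge N/(10\log N)$. It follows that a method meets the relevant requirement of Theorem 1 whenever its overhead, at the sparsity and dimension stated there, satisfies
$$g\le\frac{G}{10^4\log N}.\tag{3}$$
It remains to write each assumption in additive form and to choose $D$. In both cases below, the conditions of Section 3.1 hold for all large $m$.

### 5.1 Learning with errors

**Proof of Theorem 2.** Take $P=q$ and identify $[P]$ with $\mathbb Z_q$, so that $\ell=\Theta(\log m)$. Given samples $(a_i,c_i)$, write
$$c_i=c_i'+(q/2)\,d_i,\qquad 0\le c_i'<q/2,\quad d_i\in\{0,1\}.$$
Define
$$b_i=(-1)^{d_i},\qquad T_{i1}(u)=a_{i1}u-c_i'+q/4,\qquad T_{ij}(u)=a_{ij}u\quad(j\ge2).$$

For uniform samples, $d_i$ is independent of $(a_i,c_i')$, so the labels are random. For LWE samples,
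$$\sum_jT_{ij}(s_j)\equiv(q/2)\,d_i+q/4-e_i\pmod q .$$
The instance is thus consistent provided that $|e_i|<q/4$ for every $i$. This fails with probability at most $Ne^{-\Omega(m^2)}$.

Choose $D=\lfloor m^\alpha/\log^2m\rfloor$. Then $E=\Theta(m^\alpha/\log m)$, and each of $\log H$, $\log N$, $\log p$ and $\log(3Np)$ is $\Theta(m^\alpha)$. Meanwhile
$$\log G=\Theta\big(m^{2\alpha-1}/\log^4m\big).$$
The overhead in the theorem has logarithm $O(m^{\alpha\theta})$, and $\alpha\theta<2\alpha-1$. So (3) holds for large $m$.

A polynomial time method would now give, through Theorem 1, a distinguisher with advantage at least $0.06-o(1)$. It would use $p^{O(1)}=2^{O(m^\alpha)}$ time and samples, contradicting Assumption 1. $\blacksquare$

### 5.2 Sparse parity

**Proof of Theorem 3.** Take $\ell=1$, and let $T_{ij}(u)$ be the $u$th coordinate of the $i$th example. Parity labels give a consistent instance, and independent signs give random labels.

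Let $p^{C_0}$ bound the additional time in Theorem 1. Choose
$$\gamma=\min\Big\{\frac{\rho}{2(C+C_0)},\ \frac1{100}\Big\},\qquad D=\lceil\gamma m\rceil,\qquad c=\frac{\gamma}{3\log(6/\gamma)} .$$
Then $c=\Omega(1/(C\log C))$, and
$$\log H\le(\gamma m+1)\log(6/\gamma),\qquad\log G=(\gamma^2/2-o(1))\,m .$$
For large $m$ we have $N\le H^2\le2^m$, so enough examples are available.

Both $p$ and $3Np$ equal $P^{(\gamma+o(1))m}$, so their logarithms are $O(m^3)$. The overhead in the theorem therefore has logarithm at most $(\gamma^2/3+o(1))\,m$, and (3) holds for large $m$.

The resulting test has advantage at least $0.06$. Its running time is at most
$$P^{(\gamma+o(1))(C+C_0)m}\le P^{\rho m},$$
contradicting Assumption 2. $\blacksquare$

## 6 Conclusion and Discussion

### 6.1 Summary of contributions

Under subexponential LWE, efficient sparse regression cannot approach the sample complexity of exhaustive search. This remains true with Gaussian data, a known covariance and a dense predictor. The same obstruction appears in covariance selection, already for a single edge of constant strength. So an efficient method with near-optimal sample complexity must assume something beyond sparsity.

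### 6.2 Open problems

Our results establish that a gap exists, but they do not determine its size. The overhead ruled out under LWE is $p^{o(1)}$, and the exponent in Theorem 3 shrinks as the permitted running time grows. We do not know how to obtain a fixed polynomial gap from either assumption.

The graphical models of Section 4.4 contain very weak edges alongside the strong one being tested. Our bounds therefore do not cover exact graph recovery under the promise that *every* edge is strong, which is the setting of Misra et al. (2020). The weak edges are what allow the test to generate samples without knowing $w$, so removing them seems to need a different idea.

## Appendix: Miscellaneous Lemmas

We use Hoeffding's inequality in two standard forms. A sum of $n$ independent $[0,1]$-valued variables deviates from its mean by $s$ or more, in a given direction, with probability at most $e^{-2s^2/n}$. For a unit vector $v$ and uniform signs $b$, we have $\Pr[\langle v,b\rangle\ge s]\le e^{-s^2/2}$.

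**Lemma A.1.** *Suppose two laws for $(x,y)$ have the same marginal for $x$, and have conditional laws $\mathcal N(\mu(x),1)$ and $\mathcal N(\mu'(x),1)$ for $y$. Then $n$ independent samples from each are within total variation distance $\frac12\sqrt{n\,\mathbb E(\mu-\mu')^2}$.*

*Proof.* The Kullback–Leibler divergence is $\frac n2\mathbb E(\mu-\mu')^2$. Apply Pinsker's inequality. $\blacksquare$

**Lemma A.2.** *If $Z\in\mathbb R^{n\times N'}$ has independent standard normal entries and $N'>n+1$, then $\mathbb E\,(ZZ^T)^{-1}=I_n/(N'-n-1)$.*

This is the usual formula for the mean of the inverse Wishart distribution.

## References

Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. *STOC*.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

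Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). From average case complexity to improper learning complexity. *STOC*.

Defazio, A. (2014). *New Optimisation Methods for Machine Learning*. PhD thesis, Australian National University. arXiv:1510.02533.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *TCC*.

Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*. arXiv:1905.01282.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*. arXiv:2402.15409.

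Klivans, A. and Servedio, R. (2006). Toward attribute efficient learning of decision lists and parities. *JMLR*.

Klivans, A. and Sherstov, A. (2009). Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics*.

Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Peikert, C., Regev, O. and Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*.

Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*.

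Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*.

Wright, J. and Ma, Y. (2010). Dense error correction via $\ell^1$-minimization. *IEEE Transactions on Information Theory*.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*.
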